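# The Optimal Rate for Eigenvector Estimation with Row Erasures Below a Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how quickly any algorithm can find the principal eigenvector of a positive semi-definite matrix when a uniformly random fraction $r$ of the rows is erased from every matrix-vector product. The principal eigenvalue and a bound $\Delta$ on the eigenvalue ratio are known, the initialization is warm, and guarantees must be uniform in the dimension. In this setting, Sacco, Cadambe, and Nazer obtained the squared-error rate $r+(1-r)\Delta^2$. We give a momentum recursion with rate $s^2$, where $s>0$ solves $s^2=r+(1-r)qs$ and $q^2$ is the erasure-free Chebyshev rate. We prove that this rate is optimal among all adaptive randomized algorithms if and only if $r$ is at most an explicit threshold, which is at least $0.08q^2$. Above the threshold, we determine the optimal exponent within a factor of two. For $r\le0.08$ and $\Delta\to1$, erasures slow the best algorithm by the factor $(1+r)/(1-r)$, which exceeds the redundancy $1/(1-r)$ of an erasure code.**

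## I. Introduction

When the rows of a large matrix are spread over many servers, stragglers leave gaps in each matrix-vector product. One can fill the gaps with an erasure code, or continue with the entries that arrived. A fair comparison of these options requires knowing the best possible performance of the second.

Let $A\in\mathbb R^{n\times n}$ be positive semi-definite (PSD), with eigenvalues $1=\lambda_1>\Delta\ge\lambda_2\ge\cdots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. At iteration $t$, a random fraction $r$ of the rows is erased. Let $P_t$ project onto the erased coordinates, and put $S_t=I-P_t$ and $p=1-r$. Sacco, Cadambe, and Nazer [1] studied the recursion

$$x_t=P_tx_{t-1}+S_tAx_{t-1}.\tag{1}$$

They showed that, from a warm start, its sine-squared error is $O((r+p\Delta^2)^t)$ uniformly in $n$.

Without erasures, Chebyshev acceleration improves the rate $\Delta^2$ to $q^2$, where

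$$q=\frac{1-\sqrt{1-\Delta}}{1+\sqrt{1-\Delta}}.$$

One might therefore expect the best rate with erasures to be $r+pq^2$. We show that this rate is never attainable. Up to a threshold on $r$, the best rate is instead $s^2$, where $s$ is the positive root of

$$s^2=r+pqs.\tag{2}$$

The rate $s^2$ is attained by the recursion

$$\begin{aligned}g_t&=s^2P_{t+1}g_{t-2}+p^{-1}S_{t+1}\big[(I-A)x_t+(s^2-r)g_{t-1}\big],\\x_{t+1}&=x_t-h\,(g_t-rg_{t-1}),\qquad h=(1+s)^2\,\frac{s-r}{s+r}.\end{aligned}\tag{3}$$

Here $x_0=v_0$ is the initial vector, terms with negative indices are zero, and the estimate after $t$ iterations is $x_t-s^2x_{t-2}$, normalized.

## II. Related Work

Recursion (1) is also the asynchronous iteration of Teke and Vaidyanathan [2]. The factor $r+p\Delta^2$ appears in its recent analysis by Ghosh et al. [3], and sharp rates for relaxed random block iterations appear in [4]. Kalantzis et al. [5] analyze Chebyshev iteration with missing rows in expectation. OpAMP [6] tracks corrected iterations with erasures on Gaussian matrices. These works concern particular families of algorithms.

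*Accelerated coordinate descent* [7], [8] already gives rates of the order $1-\Theta(p\sqrt{1-\Delta})$ for quadratic minimization. The closest lower bound is that of Lan and Zhou [9], whose chain argument yields a factor of the form $r+pq^2$ for linear-span methods on finite sums. Our lower bounds are strictly larger than this factor and need no span assumption. In (3), old residuals serve as a control variate, as in [10]. Our analysis of (3) uses the mean-square small-gain idea from networked control [11].

*Matrix-vector lower bounds* without erasures are developed in [12]–[15]. We adapt the reduction to block Krylov methods of Chewi et al. [13], keeping only the rotations that preserve the erasure patterns. We then evaluate the resulting subspaces using free probability [16], [17]. The polynomials in Section V are of the free Sheffer type [18], and Theorem 2 uses the free Meixner laws [19].

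## III. Main Results

Fix $r,\Delta\in(0,1)$. Let $\mathcal A_n$ be the set of $n\times n$ PSD matrices with $\lambda_1=1$ and $\lambda_2\le\Delta$. This normalization corresponds to the eigenvalue oracle of [1]. Each iteration erases $\lfloor rn\rfloor$ uniformly chosen rows, independently of everything else.

An *algorithm* knows $r$, $\Delta$, and a unit vector $v_0$. At iteration $t$, it submits a vector $x$ and receives $S_t$ and $S_tAx$. Its queries and output are arbitrary measurable functions of its past observations and a random seed. Let $\theta_t\in[0,\pi/2]$ be the angle between $v_1$ and the estimate after $t$ iterations, and let $\theta_0$ be the angle between $v_1$ and $v_0$.

Call $\rho$ *achievable* if there are constants $\theta>0$ and $C$ with the following property. For every $n$ and $T$, some algorithm satisfies

$$\mathbb P\big[\sin^2\theta_T\le C\rho^T\big]\ge\tfrac12$$

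for all $A\in\mathcal A_n$ and all $v_0$ with $\tan\theta_0\le\theta$. Let $\rho^*$ be the infimum of the achievable rates. The main theorem of [1] gives $\rho^*\le r+p\Delta^2$.

Put $\kappa=r/s$. Then $s-\kappa=pq$, $0<\kappa<s<1$, and $s>q$. Define

$$c_0=2(1-\kappa s)(1-\kappa/s)=2p^2q/s,$$

and consider the condition

$$c_0\ge\big(1+\kappa^{2/3}\big)^3.\tag{4}$$

When $rn$ is not an integer, our recursions discard extra rows at random, so that each row is erased with probability exactly $r$.

**Theorem 1.**

1. There is $C=C(r,\Delta)$ such that the following holds for all $n$, $A\in\mathcal A_n$, $t\ge2$, and $\delta\in(0,1)$. If $\tan^2\theta_0\le\delta/C$, then, with probability at least $1-2\delta$, recursion (3) satisfies
$$\sin^2\theta_t\le C\delta^{-1}s^{2t}\tan^2\theta_0.$$
2. Assume (4). There are $c_1=c_1(r,\Delta)>0$ and random instances $(A,v_0)$, with $A\in\mathcal A_n$ and $\cos\theta_0\ge1-\Delta$, such that, for each fixed $T$ and every sequence of algorithms,
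$$\lim_{n\to\infty}\mathbb P\big[\sin^2\theta_T\ge c_1s^{2T}\big]=1.$$
3. If (4) holds, then $\rho^*=s^2$. Otherwise, $\rho^*<s^2$.

*Remark 1.* As $r$ increases, $s$ and $\kappa$ increase while $c_0$ decreases. Hence (4) says that $r$ is at most a threshold depending on $\Delta$. It holds whenever $r\le0.08q^2$: then $r$, $\kappa$, and $\kappa/s$ are at most $0.08$, and $2(0.92)^2>(1+0.08^{2/3})^3$.

The next bound applies on both sides of the threshold.

**Theorem 2.** For $\alpha,\beta\ge1$, let $u_\star\in(0,1/\alpha)$ solve

$$\Delta\,(u_\star+u_\star^{-1}+\beta+\beta^{-1})=\alpha+\alpha^{-1}+\beta+\beta^{-1}.$$

Then $\rho^*$ is at least the unique root $\rho\in(r,1)$ of

$$\frac{1-\rho}{\rho}\sum_{j\ge0}\gamma_j\rho^{-j}=u_\star^{-2}-1,\qquad\gamma_j=\frac{(1+\alpha\beta)r^j}{1+\alpha\beta r^j}.\tag{5}$$

**Corollary 1.**

1. For all $r$ and $\Delta$, $\;r+pq^2<\rho^*\le s^2<\sqrt{r+pq^2}$.
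2. For fixed $r$ and $\Delta\to0$, $\;\rho^*=r+p\Delta^2/4+o(\Delta^2)$.
3. For fixed $r$ and $\Delta\to1$, all limit points of the slowdown $\log q^2/\log\rho^*$ lie between $\sqrt{1+r}/(1-r)$ and $(1+r)/(1-r)$. If $r\le0.08$, the slowdown converges to $(1+r)/(1-r)$.

*Remark 2.* The lower bounds remain valid if the algorithm knows all erasure patterns in advance and submits any fixed number of vectors per iteration, all subject to that iteration's erasures. They concern guarantees that are uniform in $n$. For fixed $n$, an algorithm can eventually read all of $A$.

The idea behind (3) is to treat erasures as noise whose size is proportional to the current update. The coefficients are chosen so that every eigenvalue in $(0,\Delta)$ amplifies this noise by exactly the same amount. Condition (4) determines whether there is a spectral distribution against which this choice is best.

## IV. Second-Moment Bounds

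Let $L=I-A$. We identify a sequence $(f_t)$ with the series $\sum_tf_tz^t$, and write $\|f\|_\rho^2=\sum_t\rho^{-t}f_t^2$ for scalar sequences. Given real polynomials $N,d,K$ with $N(0)=d(0)=1$ and $K(0)=0$, consider the recursion

$$(Ng)_t=p^{-1}S_{t+1}\big[Lx_t+((N-d)g)_t\big],\qquad(1-z)x=v_0-Kg,\tag{6}$$

with estimates $y=Nx$. Recursion (3) is the case

$$N=1-s^2z^2,\qquad d=(1-s^2z)(1+rz),\qquad K=hz(1-rz).\tag{7}$$

Define

$$R_\ell(z)=\frac{(1-z)N(z)}{(1-z)d(z)+\ell K(z)}=\sum_{j\ge0}R_{\ell,j}z^j.$$

**Lemma 1.** Let $\rho\in(0,1)$. Suppose that $N(1)K(1)\ne0$ and that $\|R_\ell\|_\rho^2\le1/r$ for all $\ell\in\{0\}\cup[1-\Delta,1]$. Then (6) satisfies the bound of Theorem 1(1) for $t\ge\deg N$, with $\rho$ in place of $s^2$. In particular, $\rho$ is achievable.

*Proof:* Below, $C$ denotes constants depending only on $r,\rho,N,d,K$. Put $w=Ng$, and let $\xi_t=w_t-\mathbb E[w_t\mid S_1,\dots,S_t]$. The bracket in (6) is determined by $S_1,\dots,S_t$, so

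$$\mathbb E\|\xi_t\|^2=r\,\mathbb E\|w_t\|^2.\tag{8}$$

Equation (6) gives $dg=Lx+\xi$. Solving, we obtain

$$w=\frac{R_L}{1-z}Lv_0+R_L\xi,\qquad y=\frac{R_L}{1-z}(dv_0-K\xi).\tag{9}$$

For $\ell\in[1-\Delta,1]$, we have $R_\ell(1)=0$. Parseval's identity on $|z|=\rho^{-1/2}$ therefore gives $\|R_\ell/(1-z)\|_\rho\le C$.

Now expand $\sum_{t\le T}\rho^{-t}\mathbb E\|w_t\|^2$ using (9) and the orthogonality of martingale differences. The deterministic term contributes at most $C\sin^2\theta_0$. Comparing with (8), and writing $\ell_i=1-\lambda_i$, we find

$$\sum_{t\le T}\sum_{i=1}^n\rho^{-t}\,\mathbb E(v_i^\top\xi_t)^2\,\Gamma_{\ell_i,T-t}\le C\sin^2\theta_0,\tag{10}$$

where

$$\Gamma_{\ell,m}=\frac1r-\sum_{j\le m}\rho^{-j}R_{\ell,j}^2\ \ge\ \sum_{j>m}\rho^{-j}R_{\ell,j}^2.$$

We use (10) twice. First, for $\ell\in[1-\Delta,1]$, the $m$th coefficient of $R_\ell/(1-z)$ is $-\sum_{j>m}R_{\ell,j}$. By Cauchy–Schwarz, its square is at most $\rho^{m+1}\Gamma_{\ell,m}/(1-\rho)$. Since $d$ and $K$ are fixed polynomials, (9) and (10) give

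$$\mathbb E\|(I-v_1v_1^\top)y_T\|^2\le C\rho^T\sin^2\theta_0.\tag{11}$$

Second, $\Gamma_{\ell,0}=p/r$, so the terms with $t=T$ in (10) give $\mathbb E\|\xi_T\|^2\le C\rho^T\sin^2\theta_0$. The coefficients of $R_0K/(1-z)$ are bounded. Hence, for $T\ge\deg N$, the variable $v_1^\top y_T$ has mean $N(1)v_1^\top v_0$ and variance at most $C\sin^2\theta_0$.

Under the warm-start assumption, Chebyshev's inequality gives $|v_1^\top y_T|\ge\frac12|N(1)|\cos\theta_0$ with probability at least $1-\delta$. Markov's inequality applied to (11) completes the proof. ∎

To check the hypothesis for (7), define

$$\zeta(u)=\frac1u-u+\frac{c_0u}{1-\kappa u},\qquad\psi(u,\lambda)=\frac{1/u-u}{\zeta(u)-\lambda}=\sum_{j\ge0}\psi_j(\lambda)u^j.\tag{12}$$

Comparing principal parts at $0,1/\kappa,\infty$ and values at $s$ shows that

$$\zeta(u)-\zeta(s)=\frac{(1-u/s)(1-su)(1+\kappa u)}{u(1-\kappa u)}.\tag{13}$$

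Since $(1\mp s)(1\pm\kappa)=p(1\mp q)$, it follows that

$$\zeta(s)-\zeta(-1)=h/s,\qquad\zeta(s)-\zeta(1)=(1-\Delta)h/s.\tag{14}$$

We also have

$$\operatorname{Im}\zeta(u)=-\eta(u)\operatorname{Im}u,\qquad\eta(u)=1+|u|^{-2}-c_0|1-\kappa u|^{-2},\tag{15}$$

and $\zeta'=-\eta$ on the real axis. Because $c_0<2(1-\kappa)^2$, the function $\eta$ is positive for $0<|u|\le1$. Thus $\zeta$ omits $(\zeta(-1),\zeta(1))$ on the closed unit disc, and omits $[\zeta(-1),\zeta(1)]$ on the open disc.

**Lemma 2.** For the polynomials (7) and $\rho=s^2$,

$$\|R_\ell\|_\rho^2=\frac1r\quad(1-\Delta<\ell<1),\qquad\|R_0\|_\rho^2=\frac2{1+r}<\frac1r.$$

*Proof:* Put $\lambda=\zeta(s)-\ell h/s$, which lies in $(\zeta(-1),\zeta(1))$. Then $\psi(\cdot,\lambda)$ is analytic on the closed unit disc. By (13),

$$R_\ell(u/s)=\frac{1-u/s}{1-\kappa u}\,\psi(u,\lambda).$$

On $|u|=1$, we have $1/u-u=-2i\operatorname{Im}u$ and $\eta=2r|1-u/s|^2/|1-\kappa u|^2$. Hence (15) gives

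$$\operatorname{Re}\psi(u,\lambda)=\tfrac12\eta(u)|\psi(u,\lambda)|^2=r|R_\ell(u/s)|^2.\tag{16}$$

Averaging over the circle yields $r\|R_\ell\|_\rho^2=\psi(0,\lambda)=1$.

Similarly, $R_0(u/s)=(1/u-u)/(1/u-pq-ru)$ is analytic on the closed disc, and its real part on the circle is $\frac{1+r}2|R_0(u/s)|^2$. Averaging gives the second claim. ∎

By Fatou's lemma, $\|R_\ell\|_\rho^2\le1/r$ also at $\ell=1-\Delta$ and $\ell=1$. Lemma 1 now proves Theorem 1(1).

## V. Subspace Bounds

### A. Hard Instances

Both lower bounds use one construction. For real $a,b,c$ and $k\in[0,1)$, let

$$M(u)=\frac1u-a-bu,\qquad H(u)=\frac u{1-ku},\qquad Z=M+a+cH.$$

Generalizing (12), write

$$\psi(u,\lambda)=\frac{M(u)}{Z(u)-\lambda}=\sum_{j\ge0}\psi_j(\lambda)u^j.$$

Each $\psi_j$ is a monic polynomial of degree $j$. Fix $u_\star\in(0,1)$, and put $\lambda_\star=Z(u_\star)$ and $F=\psi(u_\star,\cdot)$. A probability measure $\nu$ is *admissible* if:

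- its support is infinite and lies in an interval $[\lambda_-,\lambda_+]$ with $\lambda_+-\lambda_-=\Delta(\lambda_\star-\lambda_-)$;
- $\int\psi(u,\lambda)\,d\nu(\lambda)=1$ for $u$ near $0$ and for $u$ near $u_\star$.

Given such a measure, choose deterministic diagonal matrices with entries in $[\lambda_-,\lambda_+]$ and empirical laws tending to $\nu$. Conjugate by a Haar orthogonal matrix to obtain $B$. Draw $v_0$ independently and uniformly from the sphere, and set

$$\mu=v_0^\top(\lambda_\star I-B)^{-1}v_0,\qquad A=\frac{B+\mu^{-1}v_0v_0^\top-\lambda_-I}{\lambda_\star-\lambda_-}.\tag{17}$$

The vector $(\lambda_\star I-B)^{-1}v_0$, which is proportional to $F(B)v_0$, is an eigenvector of $A$ with eigenvalue $1$. Since $\mu>0$, interlacing gives $A\in\mathcal A_n$. Moreover, $\cos\theta_0\ge(\lambda_\star-\lambda_+)/(\lambda_\star-\lambda_-)=1-\Delta$.

### B. The High-Dimensional Limit

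Fix $T$. A row has a reception pattern $\omega\in\{0,1\}^T$, whose limiting law is i.i.d. Bernoulli$(p)$. From now on, $\mathbb E$ denotes expectation over $\omega$. Let $\mathcal D$ be the algebra of real functions of $\omega$.

Let $(\mathcal F,\tau)$ be the free product of $(\mathbb R[X],\nu)$ and $(\mathcal D,\mathbb E)$, with inner product $\langle x,y\rangle=\tau(x^*y)$. We use two standard facts.

- Choose orthonormal bases of $\mathbb R[X]$ and $\mathcal D$ that contain $1$. The alternating words in their nonconstant elements, together with $1$, form an orthonormal basis of $\mathcal F$ [17].
- For $x\in\mathcal F$, let $x^{[n]}$ be the matrix obtained by substituting $B$ for $X$ and $S_t$ for $\omega_t$. If the erasure patterns are deterministic and their frequencies converge to the law above, then $n^{-1}\operatorname{tr}x^{[n]}\to\tau(x)$ in probability. This is asymptotic freeness under Haar orthogonal conjugation [16].

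Let $\Pi$ project onto the span of the words that begin with a polynomial, and let $\mathcal N=\mathbb R1\oplus\operatorname{ran}\Pi$. The word basis gives two descriptions of $\mathcal F$.

First, each $x\in\mathcal F$ is a function $\omega\mapsto x(\omega)\in\mathcal N$. The algebra $\mathcal D$ acts pointwise, $\|x\|^2=\mathbb E\|x(\omega)\|^2$, and $\Pi x=\mathbb Ex-\tau(x)1$. We regard $F\in L^2(\nu)$ as an element of the completion of $\mathcal N$.

Second, $\mathcal F=\mathbb R[X]\otimes\ker\Pi$ as an inner product space. For $m\in\ker\Pi$, define

$$J(\psi_jm)=\psi_{j+1}m,\qquad\partial(\psi_jm)=\psi_{j-1}m,\qquad\psi_{-1}=0.$$

Since $\psi_j$ has mean zero for $j\ge1$, we have $\partial J=I$ and $J\partial=\Pi$. Extend $\partial$ by $\partial F=u_\star F$.

**Lemma 3.** Left multiplication by $X$ acts on $\mathcal F$ as

$$X=J(1-a\partial-b\partial^2)+a+cH(\partial).\tag{18}$$

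For all $x,y\in\mathcal F+\mathbb RF$,

$$\langle\Pi x,\Pi y\rangle+b\langle\Pi\partial x,\Pi\partial y\rangle=c\langle H(\partial)x,H(\partial)y\rangle.\tag{19}$$

*Proof:* Equation (18) follows by comparing powers of $u$ in $X\psi=M(\psi-1)+(a+cH)\psi$. Next, partial fractions and admissibility give

$$\Phi:=\int\psi(u,\lambda)\psi(v,\lambda)\,d\nu(\lambda)=\frac{M(u)-M(v)}{Z(u)-Z(v)}=\frac{1+buv}{1+buv-cH(u)H(v)}.$$

Hence $(1+buv)(\Phi-1)=cH(u)H(v)\Phi$. After multiplication by $\langle m,m'\rangle$, this is (19) for $x=\psi(u,X)m$ and $y=\psi(v,X)m'$. In each of $u$ and $v$, either extract a Taylor coefficient at $0$ or substitute $u_\star$. Bilinearity gives the claim. ∎

Let $\pi_t(\omega)$ be the last index $j\le t$ with $\omega_j=1$, or $0$ if there is none. Starting from $\mathcal G_0=\mathbb R1$ and $\mathcal K_{-1}=\{0\}$, define

$$\mathcal K_t=\{x:\ x(\omega)\in\mathcal G_{\pi_t(\omega)}\text{ for all }\omega\},\qquad\mathcal G_{t+1}=\mathbb R1+J\mathcal K_t.$$

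By induction, these are increasing sequences of finite-dimensional spaces. Each $\mathcal K_t$ with $t\ge0$ contains $\mathcal D$ and is closed under left multiplication by $\mathcal D$.

We have $\partial\mathcal G_t=\mathcal K_{t-1}$ and $\Pi\mathcal K_t\subset\mathcal G_t$. Since $\partial=\partial\Pi$, it follows that $\partial\mathcal K_t\subset\mathcal K_{t-1}$. By (18), $X\mathcal K_{t-1}\subset\mathcal G_t+\mathcal K_{t-1}$, and so

$$\omega_tX\mathcal K_{t-1}\subset\mathcal K_t.\tag{20}$$

The next lemma, proved in the Appendix, shows that these spaces constrain every algorithm.

**Lemma 4.** Suppose that $\operatorname{dist}(F,\mathcal K_T)^2\ge c_2\rho^T$ for all $T$, where $c_2>0$. Then, on the instances (17), for each fixed $T$ and every sequence of algorithms,

$$\lim_{n\to\infty}\mathbb P\Big[\sin^2\theta_T\ge\frac{c_2\rho^T}{2\|F\|^2}\Big]=1.$$

Moreover, $\rho^*\ge\rho$.

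## VI. Proofs of the Main Results

### A. Theorem 1 When (4) Holds

Take $(a,b,c,k)=(0,1,c_0,\kappa)$ and $u_\star=s$, so that $Z=\zeta$. Lemma 5 in the Appendix and (14) provide an admissible measure. We construct a vector that is orthogonal to $\mathcal K_T$ and correlated with $F$.

Set $f_{-1}=0$, $f_0=1$, and $e_0=0$. Recursively define

$$e_{t+1}=\frac spJ(f_t-rf_{t-1})\quad(0\le t\le T),\qquad f_t(\omega)=\omega_t\sum_{j=\pi_{t-1}(\omega)+1}^te_j\quad(1\le t\le T).$$

By induction, $e_t\in\mathcal G_t$ and $f_t\in\mathcal K_t$. The term $e_j$ occurs in $f_t$ with probability $pr^{t-j}$. Therefore

$$\Pi f_t=p\sum_{j=1}^tr^{t-j}e_j.$$

This gives $\Pi(f_t-rf_{t-1})=pe_t$. Applying $\partial$ to the same sum and telescoping gives $\partial f_t=sf_{t-1}$. Thus $\partial e_{t+1}=(s/p)(1-\kappa\partial)f_t$, and

$$\Pi\partial e_{t+1}=se_t,\qquad H(\partial)e_{t+1}=(s/p)f_t.$$

With $x=e_{t+1}$, identity (19) becomes

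$$\langle e_{t+1},y\rangle+s\langle e_t,\partial y\rangle=2pq\,\langle f_t,H(\partial)y\rangle.\tag{21}$$

We claim that $e_{t+1}\perp\mathcal G_t$. Assume that $e_j\perp\mathcal G_{j-1}$ for $1\le j\le t$. Then $e_t\perp\mathcal K_{t-1}$. Also $f_t\perp\mathcal K_{t-1}$, since $f_t(\omega)$ contains only terms $e_j$ with $j>\pi_{t-1}(\omega)$. Both statements are trivial when $t=0$. For $y\in\mathcal G_t$, the vectors $\partial y$ and $H(\partial)y$ lie in $\mathcal K_{t-1}$, so (21) proves the claim.

In particular, the $e_t$ are mutually orthogonal. Put $E_t=\|e_t\|^2$. Taking $y=e_{t+1}$ in (21) gives

$$E_1=2qs,\qquad E_{t+1}+s^2E_t=2pqs\sum_{j=1}^tr^{t-j}E_j\quad(t\ge1).\tag{22}$$

Now take $y=F$. Since $\partial F=sF$, $H(s)=s/p$, and $\langle1,F\rangle=1$, the numbers $\langle e_t,F\rangle$ satisfy the same recursion with the same initial value. Hence $\langle e_t,F\rangle=E_t$.

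Using $pqs=s^2-r$, the solution of (22) has generating function

$$\sum_{t\ge0}E_{t+1}z^t=\frac{2qs(1-rz)}{(1-s^2z)(1+rz)}.$$

Consequently,

$$E_{T+1}=2qs\,\frac{(s^2-r)s^{2T}+2r(-r)^T}{s^2+r}\ge2qs\Big(1-\frac{2r}{s^2}\Big)s^{2T}.$$

Condition (4) gives $2p(1-r/s^2)=c_0>1$, so $s^2>2r$. Since $e_{T+1}\perp\mathcal K_T$,

$$\operatorname{dist}(F,\mathcal K_T)^2\ge\frac{\langle e_{T+1},F\rangle^2}{\|e_{T+1}\|^2}=E_{T+1}.$$

Lemma 4 proves part 2 and gives $\rho^*\ge s^2$. Together with part 1, this shows that $\rho^*=s^2$.

### B. Theorem 1 When (4) Fails

By Lemma 5, no probability measure on $[\zeta(-1),\zeta(1)]$ annihilates all the polynomials $\psi_j$, $j\ge1$, of (12). Hence some finite real combination $\sum_{j\ge1}Q_j\psi_j$ is strictly negative on this interval. Otherwise, separating their span from the open cone of negative continuous functions would produce such a measure.

Put $Q(u)=\sum_jQ_ju^j$, and replace $N$ in (7) by $N(z)(1+\epsilon Q(sz))$. By (16), for $1-\Delta<\ell<1$,

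$$r\|R_\ell\|_{s^2}^2=\int_0^{2\pi}|1+\epsilon Q(e^{i\phi})|^2\operatorname{Re}\psi(e^{i\phi},\lambda)\frac{d\phi}{2\pi}=1+\epsilon\sum_jQ_j\psi_j(\lambda)+O(\epsilon^2).\tag{23}$$

The integral is a linear combination of $\psi_0,\dots,\psi_{\deg Q}$, so the remainder is uniform in $\ell$. Fix a small $\epsilon>0$ for which (23) is uniformly below $1$, $r\|R_0\|_{s^2}^2<1$, and $N(1)\ne0$.

Now build these polynomials for a design value $r'<r$, with the same $\Delta$, $Q$, and $\epsilon$. The corresponding root of (2) satisfies $s'<s$. Expression (23) is a polynomial in $\ell$ of bounded degree, with coefficients continuous in the design value. The norm at $\ell=0$ is also continuous.

For $r'$ close to $r$, we therefore have $\|R_\ell\|_{s'^2}^2\le1/r$ on $\{0\}\cup[1-\Delta,1]$, using Fatou's lemma at the endpoints. Lemma 1, applied with the true erasure fraction $r$, gives $\rho^*\le s'^2<s^2$. This completes the proof of Theorem 1. ∎

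### C. Theorem 2

The left side of (5) decreases strictly from $\infty$ to $0$ on $(r,1)$, so the root exists and is unique.

Take $(a,b,c,k)=(\alpha-\beta,\alpha\beta,1+\alpha\beta,0)$. Then $Z(u)=u+1/u$ and $M(u)=(1-\alpha u)(1+\beta u)/u$. Let $u(\lambda)$ be the solution of $Z(u)=\lambda$ in the unit disc. The function $1/M(u(\lambda))$ maps the upper half-plane to the lower one and is asymptotic to $1/\lambda$. It is therefore the Cauchy transform of a probability measure.

By Stieltjes inversion, this measure has positive density on $(-2,2)$. Its only other possible mass is at $\lambda_+=\alpha+1/\alpha$ and $\lambda_-=-\beta-1/\beta$. Hence it is admissible.

Let $D_t=\operatorname{dist}(F,\mathcal G_t)^2$. For $x\in\mathcal G_{t+1}$, write $\partial(F-x)=u_\star y$, where $y\in F+\mathcal K_t$. Identity (19) and $\|\Pi y\|\le\|\mathbb Ey\|$ give

$$\|F-x\|^2\ge u_\star^2\big[(1+b)\,\mathbb E\|y(\omega)\|^2-b\|\mathbb Ey\|^2\big].\tag{24}$$

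The bracket splits into nonnegative contributions from $\mathcal G_0$, the layers $\mathcal G_j\ominus\mathcal G_{j-1}$ for $1\le j\le t$, and the orthogonal complement of $\mathcal G_t$. The last contribution is $D_t$.

In layer $j$, the component $F_j$ of $F$ has squared norm $D_{j-1}-D_j$. The component of $y(\omega)$ equals $F_j$ on the event $\omega_j=\cdots=\omega_t=0$, which has probability $\varpi=r^{t-j+1}$. By Jensen's inequality and projection onto $F_j$, the contribution is smallest when this component is a constant multiple $\vartheta F_j$ off the event. Moreover,

$$\min_\vartheta\Big[(1+b)\big(\varpi+(1-\varpi)\vartheta^2\big)-b\big(\varpi+(1-\varpi)\vartheta\big)^2\Big]=\frac{(1+b)\varpi}{1+b\varpi}=\gamma_{t-j+1}.$$

Substituting into (24) and summing by parts, we obtain

$$D_{t+1}\ge u_\star^2\Big[D_t+\sum_{j=1}^t\gamma_{t-j+1}(D_{j-1}-D_j)\Big]\ge u_\star^2\sum_{j=1}^{t+1}(\gamma_{j-1}-\gamma_j)D_{t+1-j}.$$

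Equation (5) says that the positive numbers $u_\star^2(\gamma_{j-1}-\gamma_j)\rho^{-j}$, $j\ge1$, sum to one. This distribution has finite mean because $\rho>r$. By induction, $\rho^{-t}D_t/D_0$ dominates its renewal sequence, which is positive and has a positive limit by the discrete renewal theorem.

Since $D_0>0$ does not depend on $T$, we conclude that $\operatorname{dist}(F,\mathcal K_T)^2\ge D_T\ge c_2\rho^T$ for some $c_2>0$. Lemma 4 completes the proof. ∎

### D. Corollary 1

*Part 1.* Take $\alpha=\beta=1$, so that $u_\star=q$. If $\gamma_j$ were replaced by $r^j$, the root of (5) would be $r+pq^2$. Since $\gamma_j>r^j$ for $j\ge1$, the actual root is strictly larger. Also, $s^2<r+pq\le\sqrt{r+pq^2}$.

*Part 2.* In Lemma 1, take $N=d=1$ and $K=2pz/(2-\Delta)$. With $\ell'=2\ell/(2-\Delta)$ and $\ell>0$,

$$\|R_\ell\|_\rho^2=1+\frac{p^2\ell'^2}{\rho-(1-p\ell')^2}\le\frac1r\quad\text{whenever}\quad\rho\ge r+p(1-\ell')^2.$$

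Also $R_0=1$. Hence $\rho^*\le r+p\Delta^2/(2-\Delta)^2$.

Conversely, fix $\alpha=\beta$ and let $\Delta\to0$. Then $u_\star\sim\Delta/(2\alpha+2/\alpha)$, and the root of (5) tends to $r$. Since $\gamma_j\sim(1+\alpha^2)r^j$ as $j\to\infty$,

$$\rho-r\sim p(1+\alpha^2)u_\star^2\sim\frac{p\Delta^2}4\cdot\frac{\alpha^2}{1+\alpha^2}.$$

Letting $\alpha\to\infty$ proves the claim.

*Part 3.* As $\Delta\to1$, the identity $(1-s)(1+\kappa)=p(1-q)$ gives $\log q/\log s\to(1+r)/p$. This proves the upper bound. When $r\le0.08$, condition (4) eventually holds, which gives the stated limit.

For the lower bound, take $\alpha=1$ and $\beta=1+r$. Then $1-u_\star\sim(1-q)(1+\beta)/(2\sqrt\beta)$, and (5) gives $1-\rho\sim2(1-u_\star)/\sum_j\gamma_j$. Every limit point of the slowdown is therefore at least

$$\sum_{j\ge0}\frac{2\sqrt\beta\,r^j}{1+\beta r^j}\ge\frac{2\sqrt\beta}{p\,(1+\beta/(1+r))}=\frac{\sqrt{1+r}}p,$$

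by Jensen's inequality with weights $pr^j$. ∎

## VII. Numerical Comparison

The following values are evaluations of the formulas above at $\Delta=0.9$. The second row uses the parameters of the simulations in [1], and its lower bound is Theorem 2 with $(\alpha,\beta)=(1,3)$.

| $r$ | Rate in [1] | $r+pq^2$ | Optimal rate $\rho^*$ |
|---|---|---|---|
| $0.04$ | $0.8176$ | $0.2991$ | $s^2\approx0.3238$ |
| $0.75$ | $0.9525$ | $0.8175$ | between $0.85$ and $0.8713$ |

The experiments in [1] suggest that tolerating erasures can cost less than coding against them. A maximum distance separable code with about $n/(1-r)$ coded rows recovers every product despite an erased fraction $r$. It can thus run Chebyshev iteration at $1/(1-r)$ times the erasure-free cost. By Corollary 1(3), for fixed $r$ and $\Delta$ near $1$, every uncoded algorithm has a strictly larger worst-case overhead. This comparison counts assigned row products and ignores encoding and decoding.

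## VIII. Conclusions and Future Work

With a known principal eigenvalue and a warm start, the best dimension-free rate under random row erasures is $s^2$ exactly when (4) holds. In that region, the upper and lower bounds on the error agree up to a factor independent of the number of iterations.

Above the threshold, $s^2$ can be strictly improved, and the exact rate remains open. Our bounds determine its exponent within a factor of two, and its leading correction as $\Delta\to0$. It would also be useful to know how large $n$ must be, as a function of $T$, for the lower bounds to take effect.

## Appendix

**Lemma 5.** Let $\psi$ be as in (12). There is a probability measure $\nu$ on $[\zeta(-1),\zeta(1)]$ with $\int\psi_j\,d\nu=0$ for all $j\ge1$ if and only if (4) holds. Any such measure has infinite support and satisfies $\int\psi(u,\lambda)\,d\nu(\lambda)=1$ for $|u|<1$.

*Proof:* Write $G_\nu(w)=\int(w-\lambda)^{-1}d\nu(\lambda)$. Since $\zeta$ omits the interval on the open unit disc, the moment conditions are equivalent to

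$$G_\nu(\zeta(u))=\frac u{1-u^2},\qquad0<|u|<1.\tag{25}$$

This is the stated integral identity. If $\nu$ had finite support, then $G_\nu$ would be rational. The left side of (25) would then have degree divisible by $\deg\zeta=3$, whereas the right side has degree two.

Assume (4). On the circle $|u|=\kappa^{-1/3}$,

$$\eta(u)\le1+\kappa^{2/3}-c_0(1+\kappa^{2/3})^{-2}\le0.$$

Let $\Omega$ be the lower half of the disc bounded by this circle. The only pole of $\zeta$ in its closure is $0$, and (15) gives $\operatorname{Im}\zeta\le0$ on the rest of its boundary. By the argument principle, the number of solutions of $\zeta(u)=w$ in $\Omega$ is constant over $\operatorname{Im}w>0$. Letting $w\to i\infty$ shows that this number is one.

The solution $u(w)$ is analytic, with $u(w)\sim1/w$. Thus $1/(1/u(w)-u(w))$ maps the upper half-plane to the lower one and is asymptotic to $1/w$. It therefore equals $G_\nu$ for a probability measure $\nu$.

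Each real point outside $[\zeta(-1),\zeta(1)]$ equals $\zeta(u_0)$ for some real $u_0$ with $0<|u_0|<1$. Since $\zeta'(u_0)<0$, the local inverse of $\zeta$ there agrees with $u(w)$. Hence $G_\nu$ extends continuously, with real values, outside the interval. Stieltjes inversion places the support in the interval, and (25) follows.

Conversely, suppose that $\nu$ exists and (4) fails. Since

$$\min_{x>0}(1+x^{-2})(1+\kappa x)^2=(1+\kappa^{2/3})^3,$$

we have $\zeta'=-\eta<0$ on $(-\infty,0)$, and $\zeta$ maps this ray onto $\mathbb R$. Identity (25) continues analytically along a thin region just below the ray, where $\operatorname{Im}\zeta>0$. Thus $G_\nu$ has continuous real boundary values everywhere except at $\zeta(-1)$. This makes $\nu$ a point mass, contradicting its infinite support. ∎

*Proof of Lemma 4:* Condition on the algorithm's seed and on all erasure patterns, and reveal the patterns to the algorithm. Their frequencies converge in probability to the Bernoulli product law. By passing to subsequences, we may treat them as deterministic and convergent. Let $I_\omega$ project onto the rows with pattern $\omega$, and let $\mathbb G$ be the group of orthogonal matrices commuting with every $I_\omega$.

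*Step 1: A stronger oracle.* Reveal $\mu$, and maintain a list of vectors that initially consists of all $I_\omega v_0$.

To process a query $x$, make one *choice step* for each $\omega$: append the normalized component of $I_\omega x$ orthogonal to the list. If this component is zero, append any measurably chosen unit vector in $\operatorname{ran}I_\omega$ orthogonal to the list.

Next, at iteration $t$, make the *product steps*: append $I_\omega By$ for every $y$ listed before these steps and every $\omega$ with $\omega_t=1$. By (17), the list and $\mu$ now determine $S_tAx$.

After iteration $T$, make choice steps for the output vector. The length of the list is bounded independently of $n$. If $V$ is its final span, then $\sin\theta_T\ge\operatorname{dist}(v_1,V)$.

*Step 2: The choices do not matter.* Let $\mathbb G'\subset\mathbb G$ be the subgroup fixing every vector currently listed. Conditional on $\mu$ and the list, the law of $B$ is invariant under conjugation by $\mathbb G'$. This holds initially, and a choice step reveals nothing new. A product step reveals a $\mathbb G'$-equivariant function of $B$. For a compact group, conditioning an invariant law on such a function leaves it invariant under the stabilizer of the observed value. The assertion follows by induction.

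Suppose a choice step appends $y$. Given the past, draw an independent Haar element $O\in\mathbb G'$. Then $(B,\text{list},y)$ has the same law as $(O^\top BO,\text{list},y)$, which lies in the same $\mathbb G$-orbit as $(B,\text{list},Oy)$. The vector $Oy$ is uniform among the unit vectors in $\operatorname{ran}I_\omega$ orthogonal to the list, and is conditionally independent of $B$.

Uniform choice steps and product steps are both $\mathbb G$-equivariant. By induction, the law of the orbit of $(B,\text{list})$ is the same as if all choices were uniform. The same is therefore true of $\operatorname{dist}(v_1,V)$.

*Step 3: Uniform choices.* Generate the uniform choices by projecting independent uniform unit vectors $\chi_1,\chi_2,\dots$, and put $\chi_0=v_0$. By (20) and induction,

$$V\subset\operatorname{span}\{x^{[n]}\chi_i:\ x\in\mathcal K_T,\ i\ge0\},\tag{26}$$

where the number of indices $i$ is bounded. Asymptotic freeness and concentration on the sphere give

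$$\langle x^{[n]}\chi_i,y^{[n]}\chi_j\rangle\to\mathbf 1_{\{i=j\}}\langle x,y\rangle$$

in probability. Uniform polynomial approximation on $[\lambda_-,\lambda_+]$ extends this to $x=F$ or $y=F$.

Apply these limits to an orthonormal basis of $\mathcal K_T$. The Gram matrix of the resulting spanning vectors in (26) tends to the identity. Since $v_1$ is proportional to $F(B)v_0$, its squared distance from that span tends to $\operatorname{dist}(F,\mathcal K_T)^2/\|F\|^2$. This proves the first claim.

*Step 4: The warm start.* Suppose that some $\rho'<\rho$ is achievable with tolerance $\theta$. Since $\cos\theta_0\ge1-\Delta$, there is a constant $m$ such that the angle between $A^mv_0$ and $v_1$ has tangent at most $\theta/2$.

Approximate each of these $m$ products by repeating its query $m'$ times and setting the entries never received to zero. Because $\|A\|=1$, the total root-mean-square error is at most $mr^{m'/2}$. Also, $|v_1^\top A^mv_0|\ge1-\Delta$. For a large enough constant $m'$, the result therefore meets the tolerance with probability at least $1/2$.

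Running the assumed algorithm from this vector gives error at most $C\rho'^{\,T-mm'}$ with probability at least $1/4$, for every $n$. For large fixed $T$, this contradicts the first claim. ∎
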